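\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{\textbf{Minimax estimation of an additive component with unbounded nuisance from weakly dependent data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded component of an additive regression function is estimated from strongly mixing data. The design density is known and bounded below, and the other components are only subject to a tail bound. Under regularity conditions on the tail and mixing bounds, we determine the minimax $\LL_2$ risk up to constants over Besov balls $\mathbf{B}^s_p$, for $p\ge2$ and for an explicit range of $p<2$. The univariate rate is attainable if and only if the tail bound of the other components satisfies the Doukhan--Massart--Rio condition. The loss occurs even with Gaussian errors. For independent data, nuisance in an $\LL_1$ ball, and Gaussian errors whose variance is an unknown function taking two given, arbitrarily close values, the minimax rate is $n^{-4s/(5s+2)}$. With constant variance it is $n^{-2s/(2s+1)}$.
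\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Fix $d\ge2$, a strictly stationary process $(Y_i,\X_i)_{i\in\mathbb Z}$ in $\RR\times[0,1]^d$ and a known measurable function $\rho$. With $Z_i=\rho(Y_i)$, the additive regression model reads
\begin{equation}\label{model}
Z_i=\mu+\sum_{\ell=1}^d g_\ell(X_{\ell,i})+\varepsilon_i,\qquad \EE(\varepsilon_i\mid\X_i)=0 .
\end{equation}
We observe $n$ consecutive pairs and wish to recover $g_1$. The rest of the regression function,
\[
G(\x')=\mu+\sum_{\ell=2}^d g_\ell(x_\ell),\qquad \x'=(x_2,\dots,x_d),
\]
is called the nuisance. We ask how the size of $G$ limits the estimation of $g_1$ when nothing is assumed about the smoothness of $G$.

\subsection{Overview of previous work}
For independent data and smooth components, $g_1$ can be estimated at the univariate rate \cite{stone}, and even with the univariate minimax constant \cite{hkm}. Wavelet estimators are studied in \cite{zw}, heteroscedastic errors in \cite{efr}, and nuisance components rougher than $g_1$ in \cite{gm,wahl}.

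Chesneau, Fadili and Maillot \cite{cfm} require no smoothness of $G$ at all. They combine marginal integration \cite{ln,newey} with wavelet thresholding, and obtain the rate $(\ln n/n)^{2s/(2s+1)}$ over Besov balls for geometrically mixing data. In exchange, they assume that the design density is known and that $\rho$ is bounded. The second assumption bounds the errors and the nuisance at the same time. Unbounded errors have received much attention; see \cite{line,lt} for recent results. We know of no lower bound that measures the cost of an unbounded nuisance.

\subsection{Contributions}
We find how far the boundedness assumption of \cite{cfm} can be relaxed. We keep a known design density and a bounded $g_1$. We assume that $\PP(|G|>t)\le H(t)$ and that the errors have a bounded conditional moment of order $q>1$. Under the conditions of Section~\ref{sec:assump} on $H$ and on the mixing rate, and in the Besov range \eqref{range}, we prove the following.
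\begin{enumerate}[(i)]
\item The minimax risk has the order $\delta_n^2$ defined in \eqref{rate}, with no logarithmic gap. This gives necessary and sufficient conditions for the univariate rate and for the rate of \cite{cfm}.
\item When $q$ is large enough relative to $H$, the lower bound already holds for independent uniform covariates and Gaussian errors with two possible variances. If instead the law of the error does not depend on $x_1$, the univariate rate holds for every $H$. An arbitrarily small amount of heteroscedasticity can therefore change the minimax exponent.
\item A heavy-tailed nuisance costs less than heavy-tailed errors. For independent data, $H(t)=t^{-r}$ with $0<r<2$, and $q\ge r+2$, the rate is $n^{-2s/((2+\kappa)s+1)}$ with $\kappa=(2-r)/(r+1)$. Treating $G$ as part of the error gives $\kappa=(2-r)/(r-1)$, and no rate for $r\le1$.
\end{enumerate}

The lower bound rests on the following mechanism. A change of the error variance acts on the density of the response as a second derivative. A change that is shaped like a step, as a function of the value of $G$, therefore acts as a first derivative, that is, as a shift. We use it to cancel exactly the shift caused by $g_1$ and to move the information about $g_1$ into the tails of the response.

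\subsection{Paper organization}
Sections~\ref{sec:assump} and~\ref{sec:wav} specify the model and the function classes. Section~\ref{sec:estim} builds the estimator that matches the lower bound. The theorems are stated in Section~\ref{sec:minimax}, compared with the literature in Section~\ref{sec:prior} and proved in Section~\ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:assump}
We write $(Z,\X,\varepsilon)$ for a generic copy of $(Z_i,\X_i,\varepsilon_i)$, and $\X=(X_1,\X')$. The positive constants $c,C$ depend only on the fixed parameters of the model and on the wavelet basis. The symbol $\asymp$ means equality up to such constants.

\paragraph{Assumptions on the variables.}
The vector $\X$ has uniform marginals and a known density $f\ge c_0$, where $c_0\in(0,1]$. The target is identified by $\int_0^1g_1=0$. For the lower bounds we suppose that $\rho$ maps some open interval diffeomorphically onto $\RR$, so that any law of $Z$ is possible. Examples are $\rho(y)=y$ and the integrable function $\rho(y)=y(1-y^2)^{-1/2}\one_{\{|y|<1\}}$.

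\paragraph{Strongly mixing assumption.}
Let $\alpha_m$ be the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over events $A$ determined by the pairs with $i\le0$ and $A'$ determined by those with $i\ge m$. We suppose that $\alpha_m\le\bar\alpha_m$, where $1=\bar\alpha_0\ge\bar\alpha_1\ge\cdots$ tends to zero. Set
\[
L(u)=\#\{m\ge0:\bar\alpha_m\ge u\},\qquad \Gamma(u)=\sum_{m\ge0}\min(\bar\alpha_m,u).
\]
We require that, for some $\beta\in(0,1)$,
\begin{equation}\label{reg}
L(xu)\le Cx^{-\beta}L(u),\qquad x,u\in(0,1].
\end{equation}
There are three main examples, where $u\in(0,1]$.
\begin{itemize}
\item Independence: $\bar\alpha_1=0$, $\Gamma(u)=u$, and $\beta$ is arbitrary.
\item Geometric mixing: $\bar\alpha_m=\min(1,Ce^{-cm})$ for $m\ge1$, $\Gamma(u)\asymp u\ln(e/u)$, and $\beta$ is arbitrary.
\item Polynomial mixing: $\bar\alpha_m=(1+m)^{-1/\beta}$ and $\Gamma(u)\asymp u^{1-\beta}$.
\end{itemize}

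\paragraph{Tail assumptions.}
For some $q>1$ and $M_\varepsilon>0$,
\begin{equation}\label{tails}
\EE(|\varepsilon|^q\mid\X)\le M_\varepsilon,\qquad \PP(|G(\X')|>t)\le H(t)\quad(t\ge0).
\end{equation}
Here $H$ is nonincreasing, equals $1$ on $[0,1]$ and tends to $0$, and $t^qH(t)$ is nondecreasing. The last condition says that the tail allowed for the nuisance is at least as heavy as that of the errors. It implies that $H$ is continuous and that
\begin{equation}\label{doubling}
H(t)\ge t^{-q}\quad(t\ge1),\qquad H(t/x)\le x^qH(t)\quad(x\ge1).
\end{equation}
The nuisance need not be integrable.

\section{Wavelets and Besov balls}\label{sec:wav}
\subsection{Wavelet bases on $[0,1]$}
We use an orthonormal wavelet basis of $\LL_2([0,1])$ from \cite{cdv}, of class $C^R$ and with at least $R\ge1$ vanishing moments. Its scaling functions and wavelets are $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $0\le k<2^j$. At level $j$ they are bounded by $C2^{j/2}$, and their supports have length at most $C2^{-j}$ and bounded overlap. Each $\psi_{j,k}$ has integral zero.

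\subsection{Besov balls}
For $s\in(0,R)$, $p\in[1,\infty]$ and $M>0$, let $\mathbf B^s_p(M)$ be the set of functions $h$ with
\[
\|h\|_\infty\le M,\qquad \sup_{j\ge\tau}2^{j(s+1/2-1/p)}\big\|(\langle h,\psi_{j,k}\rangle)_k\big\|_{\ell_p}\le M .
\]
This is a ball of $B^s_{p,\infty}\cap\LL_\infty$ for an equivalent norm. Our lower bound uses a single level $j$, so the results are the same for every third Besov index. The upper bounds need
\begin{equation}\label{range}
2s(1-\beta)>2/p-1 .
\end{equation}
This always holds for $p\ge2$. When $\beta\le1/2$ it also holds for $s>1/p$, and then covers the whole range of \cite{cfm}.

Let $\cP$ be the class of processes that satisfy \eqref{model} and Section~\ref{sec:assump}, with $g_1\in\mathbf B^s_p(M)$. For $\cP'\subseteq\cP$ set
\[
\cR_n(\cP')=\inf_{\widehat g}\sup_{\cP'}\EE\|\widehat g-g_1\|_2^2,
\]
where $\widehat g$ may use $f$ and all the parameters of the class.

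\section{The estimator}\label{sec:estim}
For $T\ge1$ define
\[
B(T)=\max\Big(\frac{H(T)}{T},\,T^{1-q}\Big),\qquad V(T)=\int_0^Tt\,\Gamma(H(t))\,dt .
\]
Both functions are continuous, $B$ decreases from $1$ to $0$, and $V$ increases. Hence, for $n\ge V(1)$, there is a unique $T_n\ge1$ such that
\begin{equation}\label{rate}
\delta_n:=B(T_n)=\Big(\frac{V(T_n)}{n}\Big)^{s/(2s+1)} .
\end{equation}

\subsection{Wavelet coefficients estimator}
For a bounded function $F$, consider the marginal integral
\[
m_F(x)=\int_{[0,1]^{d-1}}\EE\big(F(Z)\mid\X=(x,\x')\big)\,d\x' .
\]
Fix a $C^2$ function $\Lambda$ supported in $[-2,2]$, with $\Lambda(z)=z$ on $[-1,1]$ and $|\Lambda(z)|\le|z|$. Put $\Lambda_T(z)=T\Lambda(z/T)$, $\mu_T=\int\Lambda_T(G)\,d\x'$ and $A_T=\int\Lambda_T'(G)\,d\x'$.

\begin{proposition}[Bias]\label{bias}
For every process in $\cP$ and every $T\ge1$,
\[
\|m_{\Lambda_T}-\mu_T-A_Tg_1\|_\infty+\|m_{\Lambda_T'}-A_T\|_\infty\le CB(T),\qquad |A_T-1|\le CH(T).
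\]
\end{proposition}

Most of the truncation bias thus lies in the two numbers $\mu_T$ and $A_T$, and can be removed.

Fix an integer $N\ge2$. Take $2N-1$ blocks $\mathcal I_l\subset\{1,\dots,n\}$ of $n'=\lfloor n/(4N)\rfloor$ consecutive times, separated by gaps of length $n'$. The statistic
\[
\widehat b^{(l)}_{j,k}=\frac1{n'}\sum_{i\in\mathcal I_l}\frac{F(Z_i)}{f(\X_i)}\psi_{j,k}(X_{1,i})
\]
is unbiased for $b_{j,k}=\langle m_F,\psi_{j,k}\rangle$. Define $\widehat a^{(l)}_{j,k}$ in the same way with $\phi_{j,k}$.

\begin{proposition}[Moment inequality]\label{var}
Let $T\ge1$ and $|F(z)|\le\min(1+|z|,2T)$. For every process in $\cP$, every $j\ge\tau$ and $1\le k\le2^j$, the $k$-th largest of the variances of $\widehat b^{(l)}_{j,0},\dots,\widehat b^{(l)}_{j,2^j-1}$ is at most
\[
C(2^j/k)^\beta\,V(T)/n .
\]
The same holds for the $\widehat a^{(l)}_{j,k}$.
\end{proposition}

\subsection{Hard thresholding estimator}
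Suppose \eqref{range}, and let $\bar p=\min(p,2)$. Choose $\nu$ and $\eta$ with
\begin{equation}\label{tuning}
1<\nu<1/\beta,\qquad 2\eta(\nu-1)>1,\qquad \eta(2-\bar p)<s\bar p+\bar p/2-1 .
\end{equation}
By \eqref{range}, this is possible with $\nu$ close to $1/\beta$ and $\eta$ close to $\beta/(2-2\beta)$. Take $N\ge\nu$. Given a small $\delta>0$, define $j_0$ and the thresholds by
\[
\delta^{-1/s}\le2^{j_0}<2\delta^{-1/s},\qquad \lambda_j=\delta\,2^{-j_0/2}\,2^{\eta(j-j_0)} .
\]
Let $\widetilde b_{j,k}$ be the median of the $\widehat b^{(l)}_{j,k}$, projected onto $[-2^{-j/2}\ln n,2^{-j/2}\ln n]$. Set
\[
\widehat m_F=\sum_k\widehat a^{(1)}_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{2j_0}\sum_k\widetilde b_{j,k}\one_{\{|\widetilde b_{j,k}|>2\lambda_j\}}\psi_{j,k}.
\]

\begin{proposition}[Risk bound]\label{risk}
Suppose \eqref{range} and $cn^{-s/(2s+1)}\le\delta\le n^{-c}$. Consider a process in $\cP$ such that
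\begin{enumerate}[(i)]
\item $m_F$ is the sum of a constant, of some $m^\circ\in\mathbf B^s_p(C)$ and of some $m^\bullet$ with $\|m^\bullet\|_\infty\le C\delta$;
\item for $j\ge j_0$, the $k$-th largest variances in Proposition~\ref{var} are at most $C(2^j/k)^\beta\delta^{2+1/s}$.
\end{enumerate}
Then $\EE\|\widehat m_F-m_F\|_2^2\le C\delta^2$ for large $n$.
\end{proposition}

To estimate $g_1$, take $T=T_n$, $\delta=\delta_n$ and $F=\Lambda_T$. Let $\widehat A$ be the projection of $n^{-1}\sum_{i=1}^n\Lambda_T'(Z_i)/f(\X_i)$ onto $[1/2,2]$, and put
\begin{equation}\label{est}
\widehat g_1=\frac1{\widehat A}\Big(\widehat m_F-\int_0^1\widehat m_F\Big).
\end{equation}

\section{Minimax results}\label{sec:minimax}
\subsection{Lower-bound result}
Fix $0<\sigma_0<\sigma_1$ with $\EE|\sigma_1\zeta|^q\le M_\varepsilon$, where $\zeta$ is standard Gaussian. Let $\cP_{\rm G}\subset\cP$ consist of the processes with $\varepsilon=\sigma(\X)\zeta$, where $\zeta$ is independent of $\X$ and $\sigma$ is an unknown measurable function with values in $\{\sigma_0,\sigma_1\}$.

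\begin{theorem}\label{lower}
Under the assumptions of Section~\ref{sec:assump}, for all $s\in(0,R)$, $p\ge1$ and large $n$,
\[
\cR_n(\cP)\ge c\,\delta_n^2 .
\]
If $H(t)\ge t^{2-q}$ for all $t\ge1$, then also $\cR_n(\cP_{\rm G})\ge c\,\delta_n^2$. Both bounds remain true when $f\equiv1$ and $G=g_2$, and the law of $g_2(X_2)$ is a suitable known symmetric law, depending on $n$, with all moments finite.
\end{theorem}

\subsection{Upper-bound results}
\begin{theorem}\label{upper}
Under the assumptions of Section~\ref{sec:assump} and \eqref{range}, the estimator \eqref{est} satisfies $\sup_\cP\EE\|\widehat g_1-g_1\|_2^2\le C\delta_n^2$ for large $n$. Hence $\cR_n(\cP)\asymp\delta_n^2$.
\end{theorem}

Two submodels deserve a separate statement. The first keeps the dependence assumptions of \cite{cfm}. These involve the function $h_m$, which is the density of $(Y_0,\X_0,Y_m,\X_m)$ minus the product of the densities of $(Y_0,\X_0)$ and $(Y_m,\X_m)$.

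\begin{theorem}\label{sub}
Suppose that the assumptions of Section~\ref{sec:assump} and \eqref{range} hold.
\begin{enumerate}[(a)]
\item Let the mixing be geometric and $\rho\in\LL_1(\RR)$. Over the processes in $\cP$ with $\sup_{m\ge1}\|h_m\|_\infty\le C$, the minimax risk has order $\delta_n^2$, with $\delta_n$ computed from $\Gamma(u)=u$.
\item Over the processes in $\cP$ for which the law of $\varepsilon$ given $\X=\x$ does not depend on $x_1$, the minimax risk has order $n^{-2s/(2s+1)}$.
\end{enumerate}
\end{theorem}

\subsection{Consequences}
Both corollaries are under the assumptions of Theorem~\ref{upper}.

\begin{corollary}\label{iff}
We have
\begin{align*}
\cR_n(\cP)=O\big(n^{-2s/(2s+1)}\big)&\iff\int_0^\infty t\,\Gamma(H(t))\,dt<\infty,\\
\cR_n(\cP)=O\big((\ln n/n)^{2s/(2s+1)}\big)&\iff\int_0^Tt\,\Gamma(H(t))\,dt=O(\ln T).
\end{align*}
For the class in Theorem~\ref{sub}(a), the same equivalences hold with $\Gamma(u)=u$.
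\end{corollary}

The first condition can be written $\int_0^1L(u)H^{-1}(u)^2du<\infty$. It is the condition of Doukhan, Massart and Rio \cite{dmr} for the central limit theorem, applied to the nuisance.

\begin{corollary}\label{power}
Let $H(t)=\min(1,t^{-r})$ with $0<r\le q$. Put $r'=r(1-\beta)$ under polynomial mixing, and $r'=r$ under independence or geometric mixing. With
\[
\kappa=\frac{2-r'}{\min(r+1,\,q-1)},
\]
the order of $\cR_n(\cP)$ is as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c}
 & r'>2 & r'=2 & r'<2\\\hline
\text{independent or polynomial} & n^{-\frac{2s}{2s+1}} & (\ln n/n)^{\frac{2s}{2s+1}} & n^{-\frac{2s}{(2+\kappa)s+1}}\\
\text{geometric} & n^{-\frac{2s}{2s+1}} & ((\ln n)^2/n)^{\frac{2s}{2s+1}} & (\ln n/n)^{\frac{2s}{(2+\kappa)s+1}}
\end{array}
\]
If $q\ge r+2$, these are also the orders of $\cR_n(\cP_{\rm G})$. For both classes, the last column is unchanged if the tail bound on $G$ is replaced by $\EE|G(\X')|^r\le1$.
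\end{corollary}

For independent data and $\EE|G(\X')|\le1$, the rate is therefore $n^{-4s/(5s+2)}$ with the Gaussian errors of $\cP_{\rm G}$. It is $n^{-2s/(3s+1)}$ when only the conditional variance of the errors is bounded.

\section{Relation to prior work}\label{sec:prior}
Theorem~\ref{sub}(a) and Corollary~\ref{iff} give the limit of \cite[Theorem 5.1]{cfm} when $\rho\in\LL_\infty$ is replaced by \eqref{tails} and the other assumptions are kept. The rate of that theorem remains attainable exactly when $\int_0^TtH(t)\,dt=O(\ln T)$. For $H(t)=\min(1,t^{-2})$ it is the minimax rate, logarithm included.

In \cite{efr}, under smoothness conditions, an additive nuisance does not affect the minimax rate of a heteroscedastic regression. Theorem~\ref{lower} shows that this fails for rough unbounded components and a rough variance function. The recent lower bounds of \cite{fgl} come from an unknown design, whereas ours hold for the uniform one. Theorem~\ref{sub}(b) is the analogue of a known fact on two-sample problems: a pure shift can be estimated at the parametric rate even under very heavy tails \cite{abcip}. Theorem~\ref{lower} measures what is lost when only the conditional mean is shifted. For independent data and $q=r<2$, Corollary~\ref{power} gives the exponent that corresponds to mean estimation with $q$ moments \cite{dllo}.

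Several tools are borrowed. Hiding a nuisance on a very fine random partition goes back to \cite{rr}. Long runs of large values appear in the counterexamples of \cite{dmr}. Comparing two laws with equal means through their second primitives is standard in embedding problems \cite{cw}. The random-sign argument in Proposition~\ref{var} is from \cite[Chapter 1]{rio17}. Level-dependent thresholds are used in \cite{dj}, and medians of means in \cite{dllo} and, under strong mixing, in \cite{lt}. The main new step is the exact cancellation in Proposition~\ref{mask}, which matches the bias bound of Proposition~\ref{bias}.

Unlike the estimator of \cite{cfm}, the estimator \eqref{est} is not adaptive: it uses $s,p,q,H$ and $(\bar\alpha_m)$. We do not address adaptation, nor the sharpness of Theorem~\ref{lower} outside \eqref{range}.

\section{Proofs}\label{sec:proofs}
\subsection{Technical results}
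For $u\le1$ we have $\Gamma(u)=\int_0^uL\ge uL(u)\ge u$. Condition \eqref{reg} gives
\begin{equation}\label{gamma}
\Gamma(u)\le CuL(u),\qquad \Gamma(xu)\le Cx^{1-\beta}\Gamma(u),\qquad x,u\in(0,1].
\end{equation}
Moreover $\Gamma(xu)\le x\Gamma(u)$ for $x\ge1$, and $\bar\alpha_m\le\Gamma(1)/m$. For $T\ge1$,
\[
1/2\le V(T)\le CT^2,\qquad V(2T)\le4V(T),\qquad T^{1-q}\le B(T)\le T^{-\min(1,q-1)} .
\]
Inserting these bounds in \eqref{rate}, we get, for large $n$,
\begin{equation}\label{poly}
n^c\le T_n\le n^C,\qquad cn^{-s/(2s+1)}\le\delta_n\le n^{-c},\qquad V(T_n)/n=\delta_n^{2+1/s}.
\end{equation}

We use two published results.

\begin{lemma}[{\cite[Theorem 1.1]{rio93}}]\label{rio}
Let $W,W'$ be bounded and identically distributed, with strong mixing coefficient at most $\alpha$. Let $Q_W$ be the generalized inverse of $t\mapsto\PP(|W|>t)$. Then
\[
|\cov(W,W')|\le2\int_0^{2\alpha}Q_W(u)^2du\le8\int_0^\infty t\min\big(\alpha,\PP(|W|>t)\big)\,dt .
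\]
\end{lemma}

\begin{lemma}[Assouad; {\cite[Theorem 2.12]{tsy}}]\label{assouad}
Let $P_{\mathbf e}$, $\mathbf e\in\{0,1\}^m$, be probability measures. Suppose that their total variation distance is at most $a<1$ whenever the indices differ in one coordinate. Then every estimator of $\mathbf e$ has maximal expected Hamming loss at least $m(1-a)/2$.
\end{lemma}

\subsection{Construction of the least favorable laws}\label{sec:constr}
Fix $T\ge1$ and set
\[
u_0=\frac{H(T)}2,\quad \cU=(u_0,1),\quad z(u)=\max\{t\in[1,T]:H(t)\ge u\},\quad I=\int_\cU L(u)z(u)^2du .
\]

\begin{lemma}\label{scales}
We have $I\asymp V(T)$, and $L(u)z(u)\le4V(T)/B(T)$ for $u\in\cU$.
\end{lemma}

\begin{proof}
For $t\le T$, the conditions $z(u)\ge t$ and $u\le H(t)$ are equivalent. Hence $\int_0^1Lz^2=2V(T)$. Since $z=T$ on $(0,2u_0]$, \eqref{gamma} gives
\begin{equation}\label{top}
\int_0^{u_0}Lz^2\le T^2\Gamma(2u_0)\le CT^2u_0L(2u_0)\le C\int_{u_0}^{2u_0}Lz^2 .
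\end{equation}
This proves the first claim.

For $u\in\cU$, either $z(u)=T$ or $H(z(u))=u$. In both cases $u\ge H(z(u))/2$. By \eqref{doubling}, $tH(t)\ge\max(H(T),T^{1-q})\ge B(T)$ on $[1,T]$, so $uz(u)\ge B(T)/2$. As $Lz^2$ is nonincreasing, $uL(u)z(u)^2\le2V(T)$. The second claim follows.
\end{proof}

We use two small constants: first $w\in(0,1/6]$ is chosen, and then $c_1$. Put
\[
D(u)=\frac{L(u)z(u)}{wI},\qquad \theta_0=c_1B(T).
\]
By Lemma~\ref{scales}, we can take $c_1$ so small that $\theta_0\le1/2$ and $\theta_0D\le1/2$ on $\cU$. Note that
\begin{equation}\label{D}
\int_\cU wDz\,du=1,\qquad \int_\cU\frac{D^2}{L}\,du=\frac1{w^2I}.
\end{equation}
We speak of \emph{Case I} if $B(T)=H(T)/T$, and of \emph{Case II} otherwise.

For $|\theta|\le\theta_0$, define a variable $S_\theta$ as follows. Draw a \emph{label} in $\cU\cup\{*\}$, with density $w$ on $\cU$ and the remaining mass, at least $5/6$, at $*$.
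\begin{itemize}
\item Given the label $u\in\cU$, let $S_\theta=\pm z(u)$ with probabilities $(1\pm\theta D(u))/2$.
\item Given the label $*$ in Case I, with probability $wH(T)$ draw $S_\theta$ from the Laplace density $(2T)^{-1}e^{-|y|/T}$, and otherwise let $S_\theta=0$.
\item Given the label $*$ in Case II, let $S_\theta=0$.
\end{itemize}
Let $\pi_\theta$ be the law of $S_\theta$. Its mean is $\theta$, by \eqref{D}, and $\pi_0$ is symmetric. The parameter $\theta$ changes weights in $\pi_\theta$ and moves no atom. The next result shows that a smoothed version of $\pi_\theta$ is nevertheless the law of $\theta$ plus a fixed nuisance plus an admissible error.

\begin{proposition}[Cancellation of a shift]\label{mask}
There are constants $w,c_1,T_0$ such that the following holds for $T\ge T_0$. Let $\xi$ be uniform on $[0,1)$. There exist a probability density $\chi$ and a measurable function $Q$, both independent of $\theta$, with these properties.
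\begin{enumerate}[(i)]
\item $Q(\xi)$ is symmetric, has all moments finite, and $\PP(|Q(\xi)|>t)\le H(t)$ for all $t\ge0$.
\item For $|\theta|\le\theta_0$ there is a joint law of $(\xi,Z)$, measurable in $\theta$, such that $Z$ has law $\pi_\theta*\chi$ and $\varepsilon=Z-\theta-Q(\xi)$ satisfies
\[
\EE(\varepsilon\mid\xi)=0,\qquad \EE(|\varepsilon|^q\mid\xi)\le M_\varepsilon .
\]
\item Given $\xi$, the variable $\varepsilon$ has a density. In Case I it is Gaussian with standard deviation $\sigma_0$ or $\sigma_1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof in Case I]
Let $\gamma_\sigma$ be the centered Gaussian density with standard deviation $\sigma$. Set
\[
p_0=\pi_0*\gamma_w,\qquad \chi=\gamma_w*\frac{\gamma_{\sigma_0}+\gamma_{\sigma_1}}2 .
\]
Split the binary digits of $\xi$ into two independent uniform variables $\xi'$ and $\xi''$. Let $Q(\xi)$ be the quantile transform of $\xi'$ with density $p_0$.

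\emph{Step 1: the nuisance.} By \eqref{doubling},
\[
\PP(|S_0|>t)\le wH(t)+wH(T)e^{-t/T}\le CwH(t).
\]
For $t\ge1$ this gives $\PP(|Q(\xi)|>t)\le CwH(t/2)+Cw^qt^{-q}\le CwH(t)$, where $C$ depends only on $q$. Fix $w$ so small that (i) holds. From now on constants may depend on $w$. The Laplace part of $\pi_0$ ensures that
\begin{equation}\label{floor}
p_0(y)\ge c\,\frac{H(T)}T\,e^{-|y|/T}=cB(T)e^{-|y|/T}.
\end{equation}

\emph{Step 2: a change of variance as a second derivative.} Let $\Delta=\sigma_1^2-\sigma_0^2$, and let $\mathcal K$ be the function with Fourier transform
\[
e^{-w^2\omega^2/2}\,\frac{\omega^2}2\coth\Big(\frac{\Delta\omega^2}4\Big).
\]
This transform is real and even on $\RR$, and holomorphic for $|\operatorname{Im}\omega|<\sqrt{2\pi/\Delta}$. It has Gaussian decay in the strip $|\operatorname{Im}\omega|\le\Delta^{-1/2}$. So $\mathcal K$ is real, and shifting the contour in the inversion formula gives $|\mathcal K(y)|\le Ce^{-|y|/\sqrt\Delta}$. The identity $\coth(x/2)=(1+e^{-x})/(1-e^{-x})$ at $x=\Delta\omega^2/2$ shows, on comparing Fourier transforms, that
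\begin{equation}\label{heat}
\mathcal K*(\gamma_{\sigma_1}-\gamma_{\sigma_0})=\chi''.
\end{equation}

\emph{Step 3: a second primitive.} Set
\[
W_\theta(y)=\EE(S_\theta-\theta-y)_+-\EE(S_0-y)_+ .
\]
In the sense of distributions, $W_\theta''$ is the law of $S_\theta-\theta$ minus $\pi_0$. Removing the shift by $\theta$ changes the first expectation by at most $|\theta|$. Hence, by \eqref{D},
\[
|W_\theta(y)|\le|\theta|+|\theta|\int_\cU wD\,\frac{(z-y)_+-(-z-y)_+}2\,du\le2|\theta| .
\]
For $y\ge T+1$ only the Laplace part contributes, so $|W_\theta(y)|\le|\theta|e^{-(y-1)/T}$. Since $S_\theta-\theta$ and $S_0$ have the same mean, we also have $W_\theta(y)=\EE(y-S_\theta+\theta)_+-\EE(y-S_0)_+$. This gives the symmetric bound for $y\le-T-1$. Altogether $|W_\theta(y)|\le C|\theta|e^{-|y|/T}$ on $\RR$.

For $T\ge T_0=\max(1,2\sqrt\Delta)$, the function $\widetilde p_\theta=\mathcal K*W_\theta$ therefore satisfies $|\widetilde p_\theta(y)|\le C|\theta|e^{-|y|/T}$. By \eqref{floor}, we have $|\widetilde p_\theta|\le p_0/2$ once $c_1$ is small.

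\emph{Step 4: the error.} Let $\sigma_\theta(\xi)=\sigma_1$ if $\xi''\le1/2+(\widetilde p_\theta/p_0)(Q(\xi))$, and $\sigma_\theta(\xi)=\sigma_0$ otherwise. Put $Z=\theta+Q(\xi)+\sigma_\theta(\xi)\zeta$, with $\zeta$ independent of $\xi$. By \eqref{heat}, the density of $Z-\theta$ is
\[
\Big(\frac{p_0}2+\widetilde p_\theta\Big)*\gamma_{\sigma_1}+\Big(\frac{p_0}2-\widetilde p_\theta\Big)*\gamma_{\sigma_0}
=\pi_0*\chi+W_\theta*\chi''=(\pi_0+W_\theta'')*\chi .
\]
Thus $Z$ has law $\pi_\theta*\chi$, which proves (ii) and (iii).
\end{proof}

\begin{proof}[Proof in Case II]
Here $\theta_0=c_1T^{1-q}$. Use $\xi$ to draw a state in $(\cU\times\{-1,1\})\cup\{o\}$. The state $(u,\iota)$ has density $\frac w2(1-\theta_0D(u))$, and $o$ has the remaining mass $w_o\ge5/6$. Put $Q=\iota(z(u)-\theta_0)$ in state $(u,\iota)$, and $Q=0$ in state $o$. Then (i) holds.

In state $(u,\iota)$, let $S=0$ with probability $(\theta_0-\iota\theta)/z(u)\in[0,1]$, and $S=\iota z(u)$ otherwise. The conditional mean of $S$ is then $Q+\theta$. Define
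\begin{align*}
\varpi(u,\iota)&=1+\iota\theta D-(1-\theta_0D)\Big(1-\frac{\theta_0-\iota\theta}z\Big)\\
&=(\theta_0+\iota\theta)D+(1-\theta_0D)\frac{\theta_0-\iota\theta}z ,
\end{align*}
so that $0\le\varpi\le2\theta_0(D+1/z)$. In state $o$, draw $(u,\iota)$ with density $w\varpi/(2w_o)$ and let $S=\iota z(u)$. This density has total mass at most $w/w_o<1$, and with the remaining probability we let $S=0$.

By the definition of $\varpi$, the law of $S$ is $\pi_\theta$. Hence $\EE(S-Q-\theta)=0$. The conditional mean of $S-Q-\theta$ vanishes in every state other than $o$, so it vanishes in state $o$ too.

The conditional $q$-th absolute moment of $S-Q-\theta$ is at most $(2\theta_0)^q+2\theta_0T^{q-1}$ in state $(u,\iota)$. In state $o$, by \eqref{D}, it is at most
\[
\theta_0^q+C\theta_0\int_\cU w(D+1/z)z^q\,du\le\theta_0^q+C\theta_0T^{q-1}.
\]
Both bounds are at most $Cc_1$. Take $Z=S+\sigma_*\zeta$, with $\zeta$ independent of $(\xi,S)$, and $\chi=\gamma_{\sigma_*}$. For small constants $c_1$ and $\sigma_*$, (ii) and (iii) follow.
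\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Take $T=T_n$ and $\delta=\delta_n$, so that $\theta_0=c_1\delta$. Let $g_1\in\mathbf B^s_p(M)$ have integral zero and satisfy $\|g_1\|_\infty\le\theta_0$. We construct $(Z_i,\X_i)$ and then obtain $Y_i$ by inverting $\rho$.

\paragraph{(i) One observation.}
Let $K=8n^2$, and write $\{\cdot\}$ for the fractional part. For $\varsigma=(\varsigma_0,\dots,\varsigma_{K-1})\in[0,1)^K$ set
\[
g_2(x)=Q\big(\{Kx-\varsigma_{\lfloor Kx\rfloor}\}\big).
\]
Define the \emph{reference law} of $(X_1,\xi,Z)$ by taking $X_1$ uniform and, given $X_1$, taking $(\xi,Z)$ as in Proposition~\ref{mask} with $\theta=g_1(X_1)$. Under this law $\xi$ is independent of $X_1$.

A \emph{mark} with a given label in $\cU\cup\{*\}$ is a vector $(Z,\X)$ generated in three steps.
\begin{enumerate}
\item Draw $X_1$ uniformly. Draw $S$ from the law of $S_\theta$ given the label, with $\theta=g_1(X_1)$. Add an independent variable with density $\chi$ to get $Z$.
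\item Draw $\xi$ from its conditional law given $(X_1,Z)$ under the reference law.
\item Draw a cell $J$ uniformly in $\{0,\dots,K-1\}$ and put $X_2=(J+\{\xi+\varsigma_J\})/K$. Draw $X_3,\dots,X_d$ independently and uniformly.
\end{enumerate}
If the label is random with the law of Section~\ref{sec:constr}, then $(X_1,\xi,Z)$ has the reference law. In that case, for every fixed $\varsigma$, the vector $\X$ is uniform on the cube, $g_2(X_2)=Q(\xi)$, and \eqref{model} and \eqref{tails} hold with $G=g_2$. If $H(t)\ge t^{2-q}$, we are in Case I and the error has the form required in $\cP_{\rm G}$.

\paragraph{(ii) The process.}
Choose $\bar w\in[w,2w]$ with $\bar we^{-\bar w|\cU|}=w$. Take a Poisson process on $\mathbb Z\times\cU$ with intensity $\bar w\,du/L(u)$ at each integer. A point $(i,u)$ \emph{covers} the times $i,\dots,i+L(u)-1$. Attach to each point $(i,u)$ a mark with label $u$, and to each time a mark with label $*$, all independently. At a time covered by exactly one point, we observe the mark of that point. At any other time, we observe the mark of that time.

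This process is stationary. The labels of the points that cover a given time form a Poisson process with intensity $\bar w\,du$. So the observed label has density $w$ on $\cU$, and (i) applies.

For $m\ge1$, the expected number of points that cover both $0$ and $m$ is
\[
\bar w\int_\cU\frac{(L(u)-m)_+}{L(u)}\,du\le2w\bar\alpha_m .
\]
Deleting these points makes the observations at times $i\le0$ independent of those at times $i\ge m$. It changes the process with probability at most $2w\bar\alpha_m$. Hence $\alpha_m\le6w\bar\alpha_m\le\bar\alpha_m$, and the process belongs to $\cP$.

\paragraph{(iii) The information bound.}
Let $\bar P_{g_1}$ be the law of the $n$ observations, averaged over a uniform $\varsigma$. Let $P^*_{g_1}$ be their law when the coordinate $X_2$ of each mark is replaced by an independent uniform variable.

At most $n$ marks are observed, and their cells are distinct with probability at least $1-n^2/K$. Given distinct cells, the variables $\{\xi+\varsigma_J\}$ of these marks are independent, uniform, and independent of everything else observed. Hence
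\begin{equation}\label{tv}
\mathrm{TV}(\bar P_{g_1},P^*_{g_1})\le n^2/K=1/8 .
\end{equation}

Under $P^*_{g_1}$, the data are obtained from the Poisson process and the pairs $(X_1,S)$ of the marks by a randomization that does not involve $g_1$. The laws of the Poisson process and of the pairs with label $*$ do not involve $g_1$ either. Consider two admissible functions $g_1$ and $\bar g_1$. For a pair with label $u$, both signs of $S$ have conditional probability in $[1/4,3/4]$. Its Kullback--Leibler divergence is thus at most $\frac43D(u)^2\|g_1-\bar g_1\|_2^2$.

The labels of the points that cover some time in $\{1,\dots,n\}$ have intensity $\bar w(n+L(u)-1)\,du/L(u)$. Lemma~\ref{scales} and \eqref{poly} give $L(u)\le4V(T)/\delta\le4n$. By the chain rule, data processing and \eqref{D},
\begin{equation}\label{kl}
\mathrm{KL}(P^*_{g_1},P^*_{\bar g_1})\le Cn\|g_1-\bar g_1\|_2^2\int_\cU\frac{D^2}L\,du
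\le\frac{Cn}{V(T)}\|g_1-\bar g_1\|_2^2=C\delta^{-2-1/s}\|g_1-\bar g_1\|_2^2 .
\end{equation}

\paragraph{(iv) Conclusion.}
Take $j$ with $\delta^{-1/s}\le2^j<2\delta^{-1/s}$, and set
\[
g_1^{\mathbf e}=c_2\delta\,2^{-j/2}\sum_ke_k\psi_{j,k},\qquad \mathbf e\in\{0,1\}^{2^j}.
\]
For small $c_2$, these functions lie in $\mathbf B^s_p(M)$, have integral zero and are bounded by $\theta_0$. For neighboring indices, \eqref{kl} is at most $Cc_2^2\le1/2$. Pinsker's inequality and \eqref{tv} then bound the total variation distance between the mixtures by $1/2+2/8=3/4$.

Rounding the coefficients of an estimator $\widehat g$ gives an estimator of $\mathbf e$. Each wrong coordinate contributes at least $c_2^2\delta^22^{-j}/4$ to $\|\widehat g-g_1^{\mathbf e}\|_2^2$. By Lemma~\ref{assouad}, the risk is at least $c_2^2\delta^2/32$ under one of the mixtures. The supremum over $\varsigma$ is at least this average, and the theorem follows. \qed

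\subsection{Statistical properties of the estimators}
\paragraph{Proof of Proposition~\ref{bias}.}
Put $U=g_1(X_1)+\varepsilon$, so that $\EE(U\mid\X)=g_1(X_1)$ and $\EE(|U|^q\mid\X)\le C$. Consider
\[
R_1=\Lambda_T(G+U)-\Lambda_T(G)-U\Lambda_T'(G),\qquad R_2=\Lambda_T'(G+U)-\Lambda_T'(G).
\]
We have $|R_1|\le C\min(U^2/T,|U|)$ and $|R_2|\le C|U|/T$. Both vanish when $|G|\le T/2$ and $|U|\le T/2$. With $\bar q=\min(q,2)$, it follows that
\[
\EE(|R_1|+|R_2|\mid\X)\le CT^{1-\bar q}\one_{\{|G|>T/2\}}+CT^{1-q}.
\]
The Lebesgue measure of $\{|G|>t\}$ is at most $H(t)/c_0$. Integrating in $\x'$ and using \eqref{doubling} gives the bound $C(H(T)T^{1-\bar q}+T^{1-q})\le CB(T)$. The last claim holds because $\Lambda_T'$ is uniformly bounded and equals $1$ on $[-T,T]$. \qed

\paragraph{Proof of Proposition~\ref{var}.}
By \eqref{tails}, \eqref{doubling} and Markov's inequality, for almost every $x$,
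\begin{equation}\label{tailF}
\int\PP\big(|F(Z)|>t\mid\X=(x,\x')\big)\,d\x'\le CH(t)\one_{\{t<2T\}} .
\end{equation}
Let $h$ be a sum of $k$ distinct wavelets of level $j$, with arbitrary signs. Then $\|h\|_\infty\le C2^{j/2}$, and the support of $h$ has measure at most $Ck2^{-j}$. Put $W_i=F(Z_i)h(X_{1,i})/f(\X_i)$.

Since $f$ may be unbounded, we thin the sample. Let $(U_i)$ be independent uniform variables, independent of the data, and set
\[
W_i'=c_0^{-1}F(Z_i)h(X_{1,i})\one_{\{U_i\le c_0/f(\X_i)\}} .
\]
The conditional expectation of $W_i'$ given the data is $W_i$. Adjoining $(U_i)$ does not increase the coefficients $\alpha_m$, $m\ge1$. By \eqref{tailF},
\[
\PP(|W_0'|>t\|h\|_\infty/c_0)\le Ck2^{-j}H(t)\one_{\{t<2T\}} .
\]
Jensen's inequality, Lemma~\ref{rio} and \eqref{gamma} now give
\begin{align*}
\VV\Big(\frac1{n'}\sum_{i\in\mathcal I_l}W_i\Big)&\le\frac{16}{n'}\int_0^\infty t\,\Gamma\big(\PP(|W_0'|>t)\big)\,dt\\
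&\le\frac{C2^j}n\int_0^{2T}t\,\Gamma\big(k2^{-j}H(t)\big)\,dt\le Ck\Big(\frac{2^j}k\Big)^\beta\frac{V(T)}n .
\end{align*}
Averaged over the signs, the left side is the sum of the $k$ selected variances. Select the $k$ largest and divide by $k$. The argument for the scaling functions is identical. \qed

\paragraph{Proof of Proposition~\ref{risk}.}
Note that $\lambda_{j_0}^2\asymp\delta^{2+1/s}\asymp2^{-j_0(2s+1)}$. By (ii), the scaling coefficients contribute at most $C2^{j_0}\lambda_{j_0}^2=C\delta^2$ to the risk.

Put $E_{j,k}=\widetilde b_{j,k}-b_{j,k}$. Distinguishing whether $|E_{j,k}|>\lambda_j$ or not, we get
\begin{equation}\label{split}
\big(\widetilde b_{j,k}\one_{\{|\widetilde b_{j,k}|>2\lambda_j\}}-b_{j,k}\big)^2\le9\min(b_{j,k}^2,\lambda_j^2)+9E_{j,k}^2\one_{\{|E_{j,k}|>\lambda_j\}} .
\end{equation}

\emph{Bound for the deterministic terms.} Let $b^\circ_{j,k}$ be the coefficients of $m^\circ$. They satisfy
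\[
\sum_k|b^\circ_{j,k}|^{\bar p}\le C2^{-j(s\bar p+\bar p/2-1)},\qquad |b^\circ_{j,k}|\le C2^{-j/2}.
\]
Therefore
\[
\sum_{j\ge j_0}\sum_k\min(b_{j,k}^2,\lambda_j^2)\le2\|m^\bullet\|_2^2+C\sum_{j\ge j_0}\lambda_j^{2-\bar p}2^{-j(s\bar p+\bar p/2-1)}\le C\delta^2 .
\]
Indeed, by \eqref{tuning} the series is geometric and convergent, and its first term has order $2^{-2sj_0}$. The two bounds on $b^\circ_{j,k}$ also give $\sum_k(b^\circ_{j,k})^2\le C2^{-js\bar p}\le C2^{-js}$. So the omitted levels $j>2j_0$ contribute at most $2\|m^\bullet\|_2^2+C2^{-2sj_0}\le C\delta^2$.

\emph{Bound for the random terms.} By (i), $|b_{j,k}|\le C2^{-j/2}$. For large $n$, the projection of the median can therefore only reduce its error, and $|E_{j,k}|\le2^{1-j/2}\ln n$.

Let $v_{j,k}=\VV(\widehat b^{(1)}_{j,k})$. If $|E_{j,k}|>t$, then at least $N$ block estimates are at distance more than $t$ from $b_{j,k}$. For $N$ given blocks, the probability of this exceeds the product of the individual probabilities by at most $(N-1)\bar\alpha_{n'}\le C/n$. Chebyshev's inequality and $N\ge\nu$ yield
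\[
\PP(|E_{j,k}|>t)\le C(v_{j,k}/t^2)^\nu+C/n .
\]
Integrating over the range of $|E_{j,k}|$ and using $\nu>1$, we obtain
\[
\EE\big(E_{j,k}^2\one_{\{|E_{j,k}|>\lambda_j\}}\big)\le Cv_{j,k}^\nu\lambda_j^{2-2\nu}+C2^{-j}(\ln n)^2/n .
\]
Since $\beta\nu<1$, (ii) gives $\sum_kv_{j,k}^\nu\le C2^j\lambda_{j_0}^{2\nu}$. By \eqref{tuning} and $j_0\le C\ln n$, the random terms in \eqref{split} contribute at most
\[
C\delta^2\sum_{i\ge0}2^{i(1-2\eta(\nu-1))}+C\frac{(\ln n)^3}n\le C\delta^2 .
\]
Adding the contributions proves the proposition. \qed

\subsection{Proofs of Theorems~\ref{upper} and~\ref{sub}}
\paragraph{Proof of Theorem~\ref{upper}.}
Let $T=T_n$, $F=\Lambda_T$ and $m^\bullet=m_F-\mu_T-A_Tg_1$. Propositions~\ref{bias} and~\ref{var}, together with \eqref{poly}, verify the hypotheses of Proposition~\ref{risk}. Hence $\EE\|\widehat m_F-m_F\|_2^2\le C\delta_n^2$.

For large $n$ we have $A_T\in[1/2,2]$. The variables $\Lambda_T'(Z_i)/f(\X_i)$ are uniformly bounded and $\sum_m\bar\alpha_m<\infty$, so their average has variance at most $C/n$. Its mean is within $C\delta_n$ of $A_T$, by Proposition~\ref{bias}. Thus $\EE(\widehat A-A_T)^2\le C\delta_n^2$. Finally, centering is a contraction of $\LL_2$, and so
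\[
\|\widehat g_1-g_1\|_2\le2\big(\|\widehat m_F-m_F\|_2+\|m^\bullet\|_2+M|\widehat A-A_T|\big).
\]
Squaring and taking expectations gives the result. \qed

\paragraph{Proof of Theorem~\ref{sub}(a).}
Compute $V$, $T=T_n$ and $\delta_n$ with $\Gamma(u)=u$. With $\bar\alpha_1=0$, the proof of Theorem~\ref{lower} produces independent observations. They have a density by Proposition~\ref{mask}(iii), so $h_m=0$. This gives the lower bound.

For the upper bound, only hypothesis (ii) of Proposition~\ref{risk} needs a new argument. Let $W_i=\Lambda_T(Z_i)\psi_{j,k}(X_{1,i})/f(\X_i)$ with $j\ge j_0$. By \eqref{tailF}, $\EE W_0^2\le CV(T)$. As in \cite{cfm}, we bound each covariance in two ways. The inequality $|\Lambda_T(z)|\le|z|$ gives
\[
|\cov(W_0,W_m)|\le c_0^{-2}\|h_m\|_\infty\|\rho\|_1^2\|\psi_{j,k}\|_1^2\le C2^{-j},
\]
and Lemma~\ref{rio} gives $|\cov(W_0,W_m)|\le CT^22^je^{-cm}$. Hence
\[
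\sum_{m\ge1}|\cov(W_0,W_m)|\le C2^{-j}(1+j+\ln T)\le C,
\]
because $2^j\ge n^c$ and $T\le n^C$. Every variance, for $\phi_{j,k}$ as well, is therefore at most $CV(T)/n$. The rest of the proof of Theorem~\ref{upper} applies. \qed

\paragraph{Proof of Theorem~\ref{sub}(b).}
For $F(z)=e^{\mathrm i\omega z}$, the assumption on the errors gives
\[
m_F(x)=Ae^{\mathrm i\omega g_1(x)},\qquad A=\int\EE\big(e^{\mathrm i\omega(G+\varepsilon)}\mid\X'=\x'\big)\,d\x' .
\]
For all $t,\omega>0$ we have $|A-1|\le\omega t+2H(t)/c_0+\omega M_\varepsilon^{1/q}$. We can thus fix $\omega>0$ so that $|m_F-1|\le1/2$ throughout the class.

For $s>0$, the space $B^s_{p,\infty}\cap\LL_\infty$ is a Banach algebra under pointwise multiplication \cite[Chapter 4]{rs}. By the exponential series, the real and imaginary parts of $m_F$ lie in a fixed ball $\mathbf B^s_p(C)$. Apply Propositions~\ref{var} and~\ref{risk} to each part, with $T=1$ and $\delta=n^{-s/(2s+1)}$. This estimates $m_F$ with risk at most $C\delta^2$.

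Project the estimate pointwise onto the disc $|z-1|\le1/2$, take the argument, center the result and divide by $\omega$. These operations are Lipschitz in $\LL_2$ and send $m_F$ to $g_1$. This proves the upper bound.

The lower bound is the classical one for $G=0$, $f\equiv1$ and independent Gaussian errors of constant variance. There the Kullback--Leibler divergence is $Cn\|g_1-\bar g_1\|_2^2$, and step (iv) of the proof of Theorem~\ref{lower} applies with $\delta=n^{-s/(2s+1)}$. \qed

\subsection{Proofs of the corollaries}
\paragraph{Proof of Corollary~\ref{iff}.}
The minimax risk has order $(V(T_n)/n)^{2s/(2s+1)}$. The function $V$ is increasing and $n^c\le T_n\le n^C$. So $V(T_n)$ is bounded if and only if $V$ is bounded, and $V(T_n)=O(\ln n)$ if and only if $V(T)=O(\ln T)$. \qed

\paragraph{Proof of Corollary~\ref{power}.}
Here $B(T)=T^{-\min(r+1,q-1)}$. Under independence or polynomial mixing, $V(T)$ has order $1$, $\ln T$ or $T^{2-r'}$ in the three columns. Under geometric mixing, the orders are $1$, $(\ln T)^2$ and $T^{2-r'}\ln T$. Since $\ln T_n\asymp\ln n$ and $T_n^{2-r'}=\delta_n^{-\kappa}$, the equation $\delta_n^{2+1/s}=V(T_n)/n$ gives the table. If $q\ge r+2$, the second part of Theorem~\ref{lower} applies.

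Now let $r'<2$ and impose $\EE|G(\X')|^r\le1$. The upper bound is still valid, by Markov's inequality. The proof of the lower bound uses the set $\cU$ only through the facts that $\cU\subseteq(u_0,1)$ and $I\asymp V(T)$. As $V(T)\asymp T^2\Gamma(H(T))$ for $r'<2$, \eqref{top} shows that we may take $\cU=(u_0,2u_0)$. With this choice, in both cases of Proposition~\ref{mask},
\[
\EE|Q(\xi)|^r\le C\big(wH(T)T^r+w^r\big)=C(w+w^r),
\]
where $C$ depends only on $r$. This is at most $1$ for small $w$. \qed

\end{document}
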